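# The Limits of Backshifted Vector Autoregressions with a Continuous State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Winkler (2026) shows that, with a binary state, a backshifted vector autoregression (VAR) reproduces the state-dependent local projection (LP) at horizons $h$ up to its lag order. I determine how far this extends to VARs that interact all regressors with bounded functions of a continuous state. To recover an LP with one linear interaction in every data generating process, $2^h+1$ interaction terms are necessary and sufficient. This holds even in a bivariate system, and however the VAR coefficients are combined. With $N\le 2^h$ terms and sufficiently many variables, no specification has a smaller worst-case bias per unit of true response than splitting the state into $N$ bins. For a uniform state, this smallest bias is exactly $1/N$ up to $N=2^h$ and zero afterwards.

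## 1 Introduction

Applied researchers often measure how the effect of a shock $X_t$ varies with a state $S_{t-1}$ through the local projection

$$Y_{t+h}=X_t\beta_0^h+f(S_{t-1})X_t\beta_1^h+\text{error}_{h,t+h}.\tag{1}$$

The function $f$ may be a recession dummy, a logistic transition function or a leverage ratio.

Winkler (2026) proves two results about this regression. With an independent shock, it estimates the projection of an average causal effect on the interaction terms, whether the state is discrete or continuous. With a binary state, it also has an iterative counterpart. His *backshifted VAR* chains $h+1$ one-step regressions that all condition on the pre-shock state, and it agrees with (1) up to the lag order. The second result leaves out much of applied work, since 19 of the 44 studies he classifies use a continuous state.

The usual way to bring a continuous state into a VAR is to let all coefficients vary with a few functions of it, as in smooth transition and interacted VARs (Auerbach and Gorodnichenko, 2012; Towbin and Weber, 2013). This paper asks what backshifting can achieve for such fully interacted VARs. The researcher may choose any bounded interaction terms, change them across prediction steps, and combine the coefficients in any way. All results concern population estimands at horizons up to the lag order, and the constant counts as an interaction term. There are three contributions.

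First, exact equivalence requires the polynomial degree to double with every step back from the horizon. If $f(S_{t-1})$ is continuously distributed, the impact regression needs $2^h+1$ interaction terms, and this number suffices. The lower bound holds already for two variables. It implies that, for $h\ge1$, the LP's own interaction terms deliver equivalence only when they are dummies for a partition of the state space.

Second, I compute the smallest worst-case bias attainable with $N$ terms. The worst case is over systems with at least $2+hN^2$ variables whose true response has root mean square at most one. For $N\le2^h$, the answer is the error of the best $N$-bin approximation to the standardized $f$. Discretizing the state and applying Winkler's estimator is therefore optimal in this range. For a linear interaction with a $d$-dimensional state that has a bounded density on the unit cube, the bias is of order $N^{-1/d}$ until $N$ reaches $\binom{2^h+d}{d}$, where it vanishes.

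Third, suppose that $h\ge1$ and the same terms are used at every step. With at least $N^2+3$ variables, binning is then optimal for every $N$, even when the variance of the outcome is bounded by one.

*Literature.* Plagborg-Møller and Wolf (2021) establish the equivalence of linear LPs and VARs. Winkler (2026) is the closest work, and the sufficiency arguments below adapt his proof. The causal reading of LPs builds on Rambachan and Shephard (2025) and Kolesár and Plagborg-Møller (2025). Gonçalves et al. (2024), David et al. (2026) and You (2026) compare state-dependent LPs with true responses, whereas I take the LP estimand as the target. Rutgers and Singh (2026) prove equivalences among recursive regression estimators. I know of no earlier lower bound on the number of terms an iterated regression needs to reproduce a direct one.

Several ideas are borrowed. The link between conditional expectations and multiplication goes back to Moy (1954). In dynamic programming, state aggregation is known to be safe under iteration while general linear features need not be (Gordon, 1995; Tsitsiklis and Van Roy, 1996). Comparing a process with its mirror image is standard in optimal recovery (Micchelli and Rivlin, 1977). The multidimensional bound combines a dimension count familiar from the polynomial method (Dvir, 2009) with a volume bound of Wongkew (1993), in the form given by Basu and Lerario (2023).

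*Outline.* Section 2 gives an example. Section 3 treats exact equivalence, Section 4 derives the minimax bias, and Section 5 concludes. Proofs are in the appendices.

## 2 Running Example and Preview of Results

**Example.** Let $S_t$ be i.i.d. uniform on $[-1,1]$. Let $X_t,U_{1,t},U_{2,t},U_{3,t}$ be independent standard Gaussian white noises, independent of the states. The shock reaches the outcome directly and through two observed variables:

$$
\begin{aligned}
Z_{1,t}&=(3S_{t-1}^2-1)X_t+\sigma U_{1,t},\\
Z_{2,t}&=(5S_{t-1}^3-3S_{t-1})X_t+\sigma U_{2,t},\\
Y_{t+1}&=\lambda\left(\tfrac54S_{t-1}Z_{1,t}-\tfrac34Z_{2,t}\right)+\kappa S_{t-1}X_t+\sigma U_{3,t+1}.
\end{aligned}
$$

The cubic terms cancel, so the effect of $X_t$ on $Y_{t+1}$ given $S_{t-1}=s$ is $(\lambda+\kappa)s$. The LP (1) with $f(s)=s$ is correctly specified at $h=1$, and its $R^2$ tends to one as $\sigma\to0$ whenever $\lambda+\kappa\neq0$.

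Now run a backshifted VAR that interacts every regressor with $(1,S_{t-1})$. Its second step recovers the equation for $Y_{t+1}$ exactly. Its first step finds no impact on $Z_{1,t}$ or $Z_{2,t}$, because both impact functions are orthogonal to $1$ and $s$. The iterated response is $\kappa s$. With $\lambda=2$ and $\kappa=-1$, the true effect is $s$ and the VAR reports $-s$.

Splitting the state at zero also uses two terms. It recovers the average effect in each half, and projecting these averages on $s$ gives $\frac34(\lambda+\kappa)s$.

Alternatively, keep the linear interactions and add $s^2$ to the first step only. The iterated response becomes $\frac54\lambda s(3s^2-1)+\kappa s$, whose linear projection is exactly $(\lambda+\kappa)s$.

The term $s^2$ is needed because the LP tests the response against $s$, and the second prediction step multiplies by $s$ once more. At a longer horizon, the step containing $s^2$ has quadratic slopes of its own. The step before it must then be accurate up to $s^4$. The next section shows that no choice of terms avoids this doubling.

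## 3 Exact Equivalence with a Continuous State

### 3.1 Econometric Framework

The system has $n\ge2$ variables: the shock $X_t$ and a vector $\boldsymbol W_t$ whose first entry is $Y_t$. Fix a lag order $p$, a horizon $h\le p$ and the marginal distribution $\mu$ of the state. A data generating process (DGP) is any process satisfying the following condition.

**Assumption 1.** (i) $(X_t,\boldsymbol W_t,S_t)$ is strictly stationary, $S_t\sim\mu$, and $\boldsymbol W_t$ has finite second moments. (ii) $X_t$ has mean zero and variance one, and is independent of $(X_{t-j},\boldsymbol W_{t-j},S_{t-j})_{j\ge1}$. (iii) For $0\le k\le h$, the covariance matrix of $(X_t,\dots,X_{t-p},\boldsymbol W_{t-1},\dots,\boldsymbol W_{t-p})$ given $S_{t-1-k}$ is almost surely positive definite.

Functions of the state are identified if they agree $\mu$-almost everywhere. Inner products, norms and orthogonality refer to $L^2(\mu)$.

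An *interaction space* $A$ is a finite-dimensional space of bounded functions that contains the constants. Write $P_A$ for the orthogonal projection on $A$, and $A^j$ for the span of all products of $j$ elements of $A$, so that $A\subseteq A^2\subseteq\cdots$. A *partition space* is the span of the indicators of a finite partition of the state space.

Define $\boldsymbol\theta_k(s)\equiv\mathbb E[\boldsymbol W_{t+k}X_t\mid S_{t-1}=s]$, with first entry $\theta_k(s)$. Let $F$ be the interaction space of the LP, so that $F=\operatorname{span}(1,f)$ in (1). Because $X_t$ is independent of $S_{t-1}$, the response function fitted by the LP is $P_F\theta_h$. Under the conditions of Winkler's Proposition 2, $\theta_h$ is a convex average of marginal causal effects. In every DGP constructed below, it is the effect per unit of shock for all shock sizes and histories.

A *specification* is a list of interaction spaces $F_0,\dots,F_h$. Its $k$th VAR is the population least squares regression

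$$\boldsymbol W_{t+k}=\boldsymbol\nu_k(S_{t-1})+\sum_{j=0}^p\boldsymbol a_{k,j}(S_{t-1})X_{t+k-j}+\sum_{j=1}^p\boldsymbol\Pi_{k,j}(S_{t-1})\boldsymbol W_{t+k-j}+\boldsymbol E^k_{t+k},\tag{2}$$

in which every coefficient is a function in $F_k$. Assumption 1(iii) makes these functions unique. The equation for the shock is omitted because its coefficients are zero. The backshifted response is defined recursively by

$$\boldsymbol b_k\equiv\boldsymbol a_{k,k}+\sum_{j=1}^k\boldsymbol\Pi_{k,j}\boldsymbol b_{k-j},\tag{3}$$

with first entry $b_k$. If the state is binary and each $F_k$ contains both dummies, $b_h$ is Winkler's estimand.

A lower bound should not depend on the particular formula (3). I therefore call a *rule* any map into $F$ from the following inputs:

- all coefficients and residual covariance matrices of the regressions (2);
- the law of the shock process;
- the joint law of the process $(\boldsymbol W_t,S_t)$.

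A rule can, for example, project after each step or simulate the fitted VARs with the true law of the state process.

### 3.2 The Doubling Condition

**Proposition 1.** *Let $n\ge2$ and $h\le p$.*

*(i) If $F_k^2\subseteq F_{k-1}$ for $k=1,\dots,h$, then $P_{F_h}b_h=P_{F_h}\theta_h$ in every DGP. In particular, $P_Fb_h$ equals the LP estimand if $F_k=F^{2^{h-k}}$ for all $k$.*

*(ii) If some rule equals $P_F\theta_h$ in every DGP with $n$ variables, then*

$$F_k\supseteq F^{2^{h-k}}\qquad\text{for }k=0,\dots,h.\tag{4}$$

The proof is in Appendix B.

There is thus a unique smallest specification that recovers the LP. If $f(S_t)$ has infinite support, its powers are linearly independent, and (1) requires $\dim F_0\ge2^h+1$.

**Remark 1.** Suppose that $h\ge1$ and each VAR uses the LP's own space $F$. Then (4) forces $F^2=F$, so $F$ is a partition space by Lemma 1 in Appendix A. Without additional terms, Winkler's equivalence extends to finitely many regimes and no further.

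**Remark 2.** The DGPs used for part (ii) have an exogenous i.i.d. state, are Gaussian given the states, and are linear in the shock. The bound therefore does not come from endogenous transitions or from sign or size nonlinearities.

## 4 Approximate Equivalence and the Optimality of Binning

### 4.1 The Minimax Bias

Proposition 1 leaves open whether a moderate number of smooth terms gets close to the LP. To study this, define

$$R_h(N)\equiv\inf_{\max_k\dim F_k\le N}\ \inf_{\text{rules }\phi}\ \sup_{\text{DGPs}:\ \|\theta_h\|\le1}\ \|\phi-P_F\theta_h\|,$$

where the DGPs have $n$ variables. Always reporting zero gives $R_h(N)\le1$.

For an interaction space $A$, let

$$\delta(A)\equiv\max_{g\in F,\ \|g\|=1}\|g-P_Ag\|,$$

and let $q_N$ be the infimum of $\delta(A)$ over partition spaces with at most $N$ cells. For the LP (1), $q_N^2$ is the smallest share of the variance of $f(S_t)$ that remains within $N$ bins. This is the least squares quantization problem of Lloyd (1982).

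**Proposition 2.** *Let $h\le p$ and $n\ge2+hN^2$. Then*

$$R_h(N)=\inf\left\{\delta(A):\ A\text{ is an interaction space with }\dim A^{2^h}\le N\right\}.\tag{5}$$

*In particular, $R_h(N)=q_N$ if $N\le2^h$. If $F=\operatorname{span}(1,f)$, then $R_h(N)=0$ for $N>2^h$.*

The proof is in Appendix C.

The upper bound approximates the LP's terms by a space $A$ that can be handled exactly. The lower bound shows that nothing better is possible. For every specification, it finds such a space $A$ and hides any bounded response orthogonal to $A$ in a DGP where the shock has zero coefficients in all $h+1$ VARs.

**Example (continued).** For a uniform state and $f(s)=s$, equal-width bins are optimal and $q_N=1/N$. Under the conditions of Proposition 2,

$$R_h(N)=\begin{cases}1/N,&N\le2^h,\\[2pt]0,&N>2^h.\end{cases}$$

At $h=1$, the split at zero and the added quadratic term of Section 2 are therefore optimal for $N=2$ and $N=3$, respectively.

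### 4.2 Multidimensional States

With several state variables, there is a wide range of $N$ above $2^h$ in which exact recovery is still impossible. Binning remains optimal up to a constant throughout that range.

**Proposition 3.** *Let $\mu$ have a bounded density on $[0,1]^d$, and let $F$ be the space of affine functions. There are constants $c,C>0$, depending only on $d$ and $\mu$, such that for $h\le p$ and $n\ge2+hN^2$,*

$$cN^{-1/d}\le R_h(N)\le CN^{-1/d}\qquad\text{if }N<\binom{2^h+d}{d},$$

*and $R_h(N)=0$ otherwise.*

The proof is in Appendix D.

### 4.3 Discussion: What Drives the Bound?

The criterion $R_h(N)$ bounds the size of the response but not the noise in the outcome. One might suspect that the bias is large only when the shock hardly matters. When the interaction terms are the same at every step, this suspicion is wrong.

**Proposition 4.** *Let $1\le h\le p$ and $n\ge N^2+3$. In the definition of $R_h(N)$, allow only specifications with $F_{h-1}=F_h$, and replace $\|\theta_h\|\le1$ by $\mathbb V[Y_t]\le1$. The resulting minimax bias is $q_N$ for every $N$.*

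The proof is in Appendix E. In the DGPs it uses, the shock accounts for an arbitrarily large share of the variance of the outcome.

The bounds do rely on running one fully interacted VAR per step. With a binary state, interacting and splitting the sample are the same operation. With a continuous state, sample splitting has a second generalization, weighting, which Winkler discusses for LPs in his Supplemental Appendix S.2.

His equivalence argument carries over to weighted VARs directly. Let $w$ be bounded with $\inf w>0$, and estimate (2) with constant coefficients and observation weights $w(S_{t-1})$. The normal equation for $X_t$ is

$$\Big\langle w,\ \boldsymbol\theta_k-\boldsymbol a_{k,k}-\sum_{j=1}^k\boldsymbol\Pi_{k,j}\boldsymbol\theta_{k-j}\Big\rangle=\boldsymbol0.$$

Thus $\langle w,\boldsymbol\theta_k\rangle/\langle w,1\rangle$ solves the recursion (3) and equals $\boldsymbol b_k$. Repeating this for a basis of $F$ made of such weights determines $P_F\theta_h$. Such a basis exists because constants can be added to any bounded function.

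*Practical Implications.* Consider the dimensions of Winkler's simulation: six variables, four lags and 240 quarters. Matching (1) with a continuous state at $h=4$ requires 17 interaction terms, or 442 regressors per equation in the impact VAR. Two continuous states require 153 terms. A researcher who wants the LP's guarantee from a backshifted VAR should bin the state or use weights. For (1), two weighted VARs per step suffice at every $h\le p$.

## 5 Conclusion

For fully interacted VARs with a continuous state, backshifting restores LP–VAR equivalence only with exponentially many terms. Below $2^h+1$ terms, and in sufficiently large systems, the worst-case bias of Winkler's estimator on an optimally binned state cannot be improved.

Three questions remain open. The exact threshold holds for two variables, but I have not determined the minimax bias for small fixed $n$. I have also not determined it under a bound on $\mathbb V[Y_t]$ when $F_{h-1}\ne F_h$. Finally, the worst cases use i.i.d. states, and known persistence of the state might allow smaller specifications.

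## Appendix A: Preliminaries

**Lemma 1.** *An interaction space $A$ with $A^2=A$ is a partition space. If an interaction space satisfies $\dim A^M\le N\le M$, then it is contained in a partition space with at most $N$ cells.*

*Proof.* Let $A^2=A$. The powers of any $g\in A$ are linearly dependent, so $g$ takes finitely many values almost everywhere. The indicators of its level sets are polynomials in $g$ and lie in $A$. Taking products, $A$ contains the indicators of the joint level sets of a basis, and these span $A$.

For the second claim, consider $\operatorname{span}(1)=A^0\subseteq A\subseteq\dots\subseteq A^M$. If all inclusions were strict, $\dim A^M$ would exceed $M$. So $A^j=A^{j+1}$ for some $j<M$, and all higher powers equal $A^j$. Hence $A^M$ is closed under multiplication, and the first claim applies. ∎

Call a DGP *silent* for a specification if $X_t$ is standard Gaussian and all coefficients $\boldsymbol a_{k,j}$ in (2) vanish. Adding independent Gaussian white noises as further variables preserves silence. It therefore suffices to construct DGPs with at most $n$ variables.

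**Lemma 2.** *Given a silent DGP with response $\theta_h$, every rule has error at least $\|P_F\theta_h\|$ either in that DGP or in the one obtained by replacing $X_t$ with $-X_t$ for all $t$.*

*Proof.* The replacement preserves Assumption 1 and changes the signs of $\theta_h$ and of the $\boldsymbol a_{k,j}$. All other inputs of a rule are unchanged. Since $\boldsymbol a_{k,j}=\boldsymbol 0$, the rule returns the same value in both DGPs, while the targets are $\pm P_F\theta_h$. ∎

## Appendix B: Proof of Proposition 1

**Part (i).** I show by induction that the entries of $\boldsymbol\theta_k-\boldsymbol b_k$ are orthogonal to $F_k$. Let $g\in F_k$. Since $k\le p$, the variable $g(S_{t-1})X_t$ is a regressor in (2). Multiply (2) by it and take expectations. By Assumption 1(ii), the intercept, the other shocks and all variables dated before $t$ drop out, leaving

$$\Big\langle g,\ \boldsymbol\theta_k-\boldsymbol a_{k,k}-\sum_{j=1}^k\boldsymbol\Pi_{k,j}\boldsymbol\theta_{k-j}\Big\rangle=\boldsymbol0.$$

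Combining this with (3) gives

$$\langle g,\boldsymbol\theta_k-\boldsymbol b_k\rangle=\sum_{j=1}^k\int g\,\boldsymbol\Pi_{k,j}(\boldsymbol\theta_{k-j}-\boldsymbol b_{k-j})\,d\mu.$$

For $k=0$ the sum is empty. For $k\ge1$, the entries of $g\boldsymbol\Pi_{k,j}$ lie in $F_k^2\subseteq F_{k-1}\subseteq F_{k-j}$, so each term vanishes by the induction hypothesis.

**Part (ii).** Suppose (4) fails. By Lemma 2, it suffices to construct a silent bivariate DGP with $P_F\theta_h\ne0$.

*Step 1: a missing power.* By polarization, $F^M$ is spanned by the $M$th powers of elements of $F$. Hence there is $f\in F$ such that, for some $k$, one of the powers $f,\dots,f^{2^{h-k}}$ is not in $F_k$. Fix this $f$ and take the largest such $k$. Let $D\le2^{h-k}$ be the smallest exponent with $f^D\notin F_k$. Write $D-1$ in binary as

$$D-1=\sum_{i=1}^L\ell_i,\qquad\ell_i=2^{h-m_i},\qquad k\equiv m_0<m_1<\dots<m_L\le h,$$

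with $L=0$ if $D=1$.

For $\varepsilon>0$, let $c_0\equiv\varepsilon(f^D-P_{F_k}f^D)$. For $i\ge1$, let $c_i$ be $\varepsilon$ times the residual from projecting $f^{\ell_i}$ on $1,f,\dots,f^{\ell_i-1}$. By the maximality of $k$, $c_i\in F_{m_i}$ for $i\ge1$. These functions satisfy

$$\int c_i\cdots c_j\,d\mu=0\qquad(0\le i\le j\le L),\tag{6}$$

$$\langle f,c_0\cdots c_j\rangle=\begin{cases}0,&j<L,\\ \varepsilon^{L+1}\|f^D-P_{F_k}f^D\|^2>0,&j=L.\end{cases}\tag{7}$$

For (6) with $i\ge1$, note that $c_{i+1}\cdots c_j$ is a polynomial in $f$ of degree less than $\ell_i$, as in a Riesz product. For $i=0$, it has degree at most $D-1$ and therefore lies in $F_k$. For (7), the polynomial $fc_1\cdots c_j$ has degree at most $D-1$ if $j<L$, and leading term $\varepsilon^Lf^D$ if $j=L$.

*Step 2: the DGP.* Draw the vectors $(S_{t-1},\xi_{-1,t},\xi_{0,t},\dots,\xi_{L,t})$ independently over $t$, and call the $t$th vector cohort $t$. Let $S_{t-1}\sim\mu$. Given $S_{t-1}=s$, let the $\xi$'s be centered Gaussian with

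$$\mathbb V[\xi_{-1,t}]=1,\qquad\mathbb V[\xi_{i,t}]=\frac1{L+1}\ \ (i\ge0),\qquad\operatorname{Cov}[\xi_{i,t},\xi_{j,t}]=(c_{i+1}\cdots c_j)(s)\ \ (i<j).$$

All functions are bounded, so this covariance matrix is uniformly positive definite for small $\varepsilon$. Define the stationary process

$$X_t\equiv\xi_{-1,t},\qquad\tilde Y_t\equiv\sum_{i=0}^L\xi_{i,t-m_i},\qquad Y_t\equiv\gamma Y_{t-1}+\tilde Y_t,$$

where $\gamma=0$ if $m_L=h$ and $\gamma=1/2$ otherwise.

The shock is standard Gaussian given $S_{t-1}$, and all other past variables depend only on earlier cohorts. So Assumption 1(i) and (ii) hold. Any nontrivial finite linear combination of the $X$'s and $Y$'s is a nontrivial combination of the $\xi$'s, which gives (iii). Each $\xi_{i,t}$ with $i\ge 0$ equals $(c_0\cdots c_i)(S_{t-1})X_t$ plus noise independent of $X_t$. Hence, with $0^0=1$,

$$\theta_h=\sum_{j=0}^L\gamma^{h-m_j}c_0\cdots c_j.$$

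By (7), $\langle f,\theta_h\rangle>0$, so $P_F\theta_h\neq0$.

*Step 3: silence.* Condition on $S_{t-1}$. By (6), the $\xi$'s within any cohort other than $t$ are uncorrelated. Therefore all $X_\tau$ and $\tilde Y_\tau$ have conditional mean zero and variance one, and the only correlations are among

$$X_t,\ \tilde Y_{t+m_0},\ \dots,\ \tilde Y_{t+m_L}.$$

Between distinct members of this list, the covariances are those of $\xi_{-1,t},\dots,\xi_{L,t}$. For $0\le m\le h$, define

$$e_m\equiv\begin{cases}\tilde Y_{t+m_i}-c_i(S_{t-1})\tilde Y_{t+m_{i-1}},&m=m_i\text{ for some }i\ge1,\\ \tilde Y_{t+m},&\text{otherwise.}\end{cases}$$

By the product form of the covariances, $e_m$ is conditionally uncorrelated with every $\tilde Y_\tau$, and hence every $Y_\tau$, for $\tau<t+m$. It is also conditionally uncorrelated with every $X_\tau$, with one exception: $\mathbb E[e_kX_t\mid S_{t-1}]=c_0(S_{t-1})$. Since $c_0\perp F_k$, each $e_m$ is orthogonal to all regressors of the $m$th VAR.

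Now substitute $\tilde Y_\tau=Y_\tau-\gamma Y_{\tau-1}$. Then $Y_{t+m}-e_m$ is a combination of lags of $Y$ with coefficients in $F_m$. The lags are at most $m_L=h$ if $\gamma=0$, and at most $m_L+1\le h$ otherwise. So $e_m$ is the least squares residual, and all shock coefficients are zero. ∎

## Appendix C: Proof of Proposition 2

The first lemma splits a response into a part passed on from the previous step and a part that the current regression cannot detect.

**Lemma 3.** *Let $G$ and $B$ be interaction spaces, and let $K\equiv\{g\in G:gG\subseteq B\}$. There is a vector $\boldsymbol\rho$ of at most $(\dim G)^2$ bounded functions, each orthogonal to $B$, with the following property. Every bounded $\theta\perp K$ can be written as $\theta=\boldsymbol\pi'\boldsymbol\rho+r$, where $\boldsymbol\pi$ has entries in $G$ and $r\perp G$ is bounded.*

*Proof.* Let $(u_i)$ be a basis of $G$, and let $\boldsymbol\rho$ collect the functions $(I-P_B)(u_iu_j)$. The functions $P_G(\boldsymbol\pi'\boldsymbol\rho)$, where $\boldsymbol\pi$ has entries in $G$, form a subspace $H\subseteq G$.

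Suppose $g\in G$ is orthogonal to $H$, and let $u\in G$. The function $(I-P_B)(gu)$ is a linear combination of the entries of $\boldsymbol\rho$ with constant coefficients. So $u\,(I-P_B)(gu)$ has the form $\boldsymbol\pi'\boldsymbol\rho$, and

$$0=\langle g,\,u\,(I-P_B)(gu)\rangle=\|(I-P_B)(gu)\|^2.$$

Thus $g\in K$. Taking orthogonal complements within $G$ shows that every element of $G$ orthogonal to $K$ lies in $H$. This applies to $P_G\theta$, so $P_G\theta=P_G(\boldsymbol\pi'\boldsymbol\rho)$ for some $\boldsymbol\pi$. Set $r=\theta-\boldsymbol\pi'\boldsymbol\rho$. ∎

The second lemma turns a chain of such decompositions into a DGP.

**Lemma 4.** *Let $\boldsymbol\rho_0,\dots,\boldsymbol\rho_h$ be vectors of bounded functions with $\mu$-mean zero. The last is a scalar $\theta$, and the others may be empty. Suppose that $\boldsymbol\rho_0=\boldsymbol r_0$ and*

$$\boldsymbol\rho_k=\boldsymbol\Gamma_k\boldsymbol\rho_{k-1}+\boldsymbol r_k\qquad(1\le k\le h),$$

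*where the entries of $\boldsymbol\Gamma_k$ lie in $F_k$ and the entries of each $\boldsymbol r_k$ are orthogonal to $F_k$. Then there is a silent DGP with $1+\sum_k\dim\boldsymbol\rho_k$ variables and $\theta_h=\theta$. If only one $\boldsymbol r_k$ is nonzero, $\mathbb V[Y_t]$ can be made arbitrarily close to $\|\theta\|^2$.*

*Proof.* Take mutually independent i.i.d. sequences $S_{t-1}\sim\mu$, $X_t\sim N(0,1)$, $\boldsymbol U_{k,t}\sim N(\boldsymbol0,\boldsymbol I)$ and

$$(V_{0,t},\dots,V_{h,t})'\sim N\big(\boldsymbol0,\ (h+1)\boldsymbol I-\boldsymbol1\boldsymbol1'\big).$$

The variables $X_t+V_{k,t}$ are then independent across $k$, and each has covariance one with $X_t$. For $\sigma>0$, define blocks of observed variables by

$$\boldsymbol W^k_{t+k}=\boldsymbol\Gamma_k(S_{t-1})\boldsymbol W^{k-1}_{t+k-1}+\boldsymbol e_{k,t},\qquad\boldsymbol e_{k,t}\equiv\boldsymbol r_k(S_{t-1})(X_t+V_{k,t})+\sigma\boldsymbol U_{k,t},\tag{8}$$

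with no lagged term for $k=0$. The outcome $Y$ is block $h$.

The cohorts $(S_{t-1},X_t,\boldsymbol W^0_t,\dots,\boldsymbol W^h_{t+h})$ are i.i.d. over $t$. Given its state, the rest of a cohort is centered, nondegenerate Gaussian. Assumption 1 follows. Induction on (8) gives $\mathbb E[\boldsymbol W^k_{t+k}X_t\mid S_{t-1}]=\boldsymbol\rho_k(S_{t-1})$, so $\theta_h=\theta$.

To check silence, consider the equation for block $m$ in the $k$th VAR. Its dependent variable $\boldsymbol W^m_{t+k}$ belongs to cohort $\tau=t+k-m$. Since $m\le p$, the right-hand variables from that cohort are exactly $X_\tau$ and the blocks $\boldsymbol W^j_{\tau+j}$ with $j<m$.

*Case $m=k$.* Here $\tau=t$. Given $S_{t-1}$, the error $\boldsymbol e_{k,t}$ has mean zero and is independent of the earlier blocks of its cohort and of all other cohorts. Its conditional covariance with $X_t$ is $\boldsymbol r_k\perp F_k$. So it is orthogonal to all regressors, and (8) is the least squares fit.

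*Case $m\ne k$.* Let $\boldsymbol e$ be the residual from the unconditional linear projection of $\boldsymbol W^m_{\tau+m}$ on the earlier blocks of cohort $\tau$. It is uncorrelated with those blocks by construction. It is uncorrelated with $X_\tau$ because every $\boldsymbol\rho_j$ has mean zero. Cohort $\tau$ is independent of $S_{t-1}$, so both relations survive multiplication by any $g(S_{t-1})$. All remaining regressors are independent of $\boldsymbol e$, which has mean zero. So $\boldsymbol e$ is the least squares residual.

In both cases the shock coefficients vanish.

The variables $V_{k,t}$ served only to make the errors $\boldsymbol e_{k,t}$ conditionally independent across $k$. If only one $\boldsymbol r_k$ is nonzero, they can be set to zero. Then $Y_{t+h}=\theta(S_{t-1})X_t+O(\sigma)$ in $L^2$. ∎

**Upper bound in (5).** Given $A$ with $\dim A^{2^h}\le N$, take $F_k=A^{2^{h-k}}$ and the rule $P_FP_Ab_h$. By Proposition 1(i), its error is $\|P_F(I-P_A)\theta_h\|$. The operator $P_F(I-P_A)$ has the same norm as its adjoint $(I-P_A)P_F$, which is $\delta(A)$.

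**Lower bound in (5).** Fix a specification with $\dim F_k\le N$ for all $k$. Set $A_0\equiv F_0$ and, for $k\ge1$,

$$K_k\equiv\{g\in F_k:gF_k\subseteq A_{k-1}\},\qquad A_k\equiv\operatorname{span}(1)+K_k.$$

If $g,\tilde g\in K_k$, then $g\cdot1$ and $g\tilde g$ lie in $A_{k-1}$. Hence $A_k^2\subseteq A_{k-1}$. Iterating gives $A_h^{2^h}\subseteq F_0$, so $A_h$ is feasible in (5).

It remains to show that every rule has worst-case error at least $\delta\equiv\delta(A_h)$. Assume $\delta>0$, let $g\in F$ attain the maximum defining $\delta$, and set $\theta\equiv(g-P_{A_h}g)/\delta$. This function is bounded, and

$$\theta\perp A_h,\qquad\|\theta\|=1,\qquad\|P_F\theta\|\ge\langle g,\theta\rangle=\delta.\tag{9}$$

Put $\boldsymbol\rho_h=\theta$. For $k=1,\dots,h$, let $\boldsymbol\rho_{k-1}$ be the vector from Lemma 3 with $(G,B)=(F_k,A_{k-1})$. The entries of each $\boldsymbol\rho_k$ are orthogonal to $A_k$, so they have mean zero. For $k=0$, they are orthogonal to $F_0$. For $k\ge1$, they are orthogonal to $K_k$, so Lemma 3 applied entry by entry gives the recursion required by Lemma 4.

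Lemma 4 now provides a silent DGP with at most $2+hN^2$ variables and $\theta_h=\theta$. Lemma 2 and (9) give the bound.

**Special cases.** Every partition space with at most $N$ cells is feasible in (5), so $R_h(N)\le q_N$. If $N\le2^h$, Lemma 1 places every feasible $A$ inside such a space, so $\delta(A)\ge q_N$. If $F=\operatorname{span}(1,f)$, then $\dim F^{2^h}\le2^h+1$, and $A=F$ is feasible for $N>2^h$. ∎

## Appendix D: Proof of Proposition 3

The space $F^{2^h}$ has dimension $\binom{2^h+d}{d}$, so (5) gives $R_h(N)=0$ from that value on.

For the upper bound, divide the cube into $J^d$ equal cubes, where $J=\lfloor N^{1/d}\rfloor\ge N^{1/d}/2$. The covariance matrix of $S_t$ is positive definite, so affine functions of unit norm have uniformly bounded gradients. Each therefore varies by at most a constant times $1/J$ on a cell.

The lower bound uses Theorem 1.1 of Basu and Lerario (2023), specialized to one polynomial. Let $\mathcal Z\subset\mathbb R^d$ be the zero set of a nonzero polynomial of degree at most $\ell$, and let $x$ be uniform on a ball of radius $a$. Then, for all $u>0$,

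$$\Pr[\operatorname{dist}(x,\mathcal Z)\le u]\le\frac{16d\ell u}{a}\left(1+\frac{(4\ell+1)u}{a}\right)^{d-1}.$$

Take a ball containing the cube. Since $\mu$ has a bounded density, there is $C_0\ge1$, depending only on $d$ and $\mu$, such that

$$\mu\{s:\operatorname{dist}(s,\mathcal Z)\le u\}\le C_0\ell u\qquad\text{for }u\le1/\ell.\tag{10}$$

Now let $N<\binom{2^h+d}{d}$, and let $A$ be feasible in (5). Let $\ell$ be the smallest integer with $\binom{\ell+d}{d}>N$. Then $1\le\ell\le2^h$ and

$$\frac{\ell^d}{d!}\le\binom{\ell-1+d}{d}\le N.$$

Let $g_i$ be the projection of the coordinate function $s_i$ on $A$, and write $\boldsymbol g=(g_1,\dots,g_d)$. The $\binom{\ell+d}{d}$ monomials in $\boldsymbol g$ of degree at most $\ell$ lie in $A^{2^h}$, so they are linearly dependent. Thus $\boldsymbol g(S_t)$ lies almost surely in the zero set of a nonzero polynomial of degree at most $\ell$.

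Apply (10) with $u=1/(2C_0\ell)$. With probability at least one half, $|S_t-\boldsymbol g(S_t)|>u$. Since $\|s_i\|\le1$,

$$d\,\delta(A)^2\ge\sum_{i=1}^d\|s_i-g_i\|^2\ge\frac{u^2}{2}\ge\frac{1}{8C_0^2\,(d!\,N)^{2/d}}.$$

The claim follows from (5). ∎

## Appendix E: Proof of Proposition 4

By the Cauchy–Schwarz inequality, $\|\theta_h\|^2\le\mathbb V[Y_t]$. Using one partition space at every step therefore gives the upper bound $q_N$, as in Appendix C.

For the lower bound, let $G=F_{h-1}=F_h$ and $K=\{g\in G:gG\subseteq G\}$. The space $K$ contains the constants and is closed under multiplication. By Lemma 1, it is a partition space with at most $N$ cells, so $\delta(K)\ge q_N$.

Assume $\delta(K)>0$, and choose $\theta$ as in (9) with $K$ in place of $A_h$. Lemma 3 with $B=G$ gives $\theta=\boldsymbol\pi'\boldsymbol\rho+r$, where $r$ and the entries of $\boldsymbol\rho$ are all orthogonal to $G$. Apply Lemma 4 with $\boldsymbol\rho_k$ empty for $k<h-1$ and

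$$\boldsymbol\rho_{h-1}=\boldsymbol r_{h-1}=(\boldsymbol\rho',r)',\qquad\boldsymbol\Gamma_h=(\boldsymbol\pi',1),\qquad\boldsymbol r_h=0.$$

This yields silent DGPs with at most $N^2+3$ variables, $\theta_h=\theta$, and $\mathbb V[Y_t]$ arbitrarily close to one. Rescaling $Y_t$ to unit variance preserves silence. By Lemma 2, the worst-case error of every rule is at least $\delta(K)\ge q_N$. ∎
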